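# Your Relative Transformer Is as Powerful as Symmetry Allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. showed that Transformers with Relative Positional Encoding (RPE) are not universal, because they map constant sequences to constant sequences, and they proposed a universal variant, URPE. Their analysis lets the network grow freely with the sequence length $n$. We determine what relative encodings can express when size is taken into account.

A small URPE model is necessarily *shift-stable*: shifting its input by a small fraction of $n$ approximately shifts its output. Our main result is the converse. Absolute positions can be removed from every shift-stable Transformer, however it uses them internally. The cost is polynomial in the original size and $\log n$. Alternatively, the cost is independent of $n$ and the depth is unchanged. Plain RPE suffices exactly when the function also preserves constant sequences. Both statements hold for encoders and decoders.

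For encoders with bounded attention biases we obtain a strict hierarchy, with an exact description of each level:
$$\text{T5}=\text{Shaw}\subsetneq\text{DeBERTa}=\text{RoPE}\subsetneq\text{URPE}\subsetneq\text{APE}.$$
At the lowest level, the obstruction of Luo et al. extends from constant sequences to random ones.

## 1 Introduction

The original Transformer [2] uses Absolute Positional Encoding (APE), which attaches a vector to each position. Most later models use Relative Positional Encoding (RPE), which lets attention depend on the offset between two positions [3–8]. A basic question is how much expressive power this change gives up.

Luo et al. [1] showed that it gives up some. Softmax attention is right stochastic, so an RPE model cannot distinguish the positions of a constant sequence. APE models, in contrast, are universal [9]. Luo et al. restored universality by multiplying the attention matrix entrywise by a Toeplitz matrix. They called this scheme URPE, and its aim was to match the expressiveness of APE with a relative encoding.

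These results leave three issues open. Universality does not say that a small APE model can be replaced by a small URPE model. The counterexample concerns only constant inputs, whereas the failures observed in [1] occur on random inputs. Finally, the argument treats all RPEs alike.

In this paper we resolve all three. We compare each relative scheme with the unrestricted model, which may use absolute and relative information together. At a size independent of $n$, each scheme expresses *exactly* those functions of the unrestricted model that have the properties below.

| Attention biases | Scheme | Characterizing properties |
|---|---|---|
| unbounded | URPE | shift-stable |
| unbounded | T5, or all of RPE | shift-stable, position-blind on constant inputs |
| bounded | URPE | shift-stable |
| bounded | RoPE, DeBERTa | shift-stable, position-blind on constant inputs |
| bounded | T5, Shaw | shift-stable, position-blind on i.i.d. inputs |

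The main difficulty is sufficiency. Shift-stability constrains only the input-output map, and the network may still use $n$ unrelated position vectors internally. Averaging over shifts produces a large ensemble in which every member still uses absolute positions. We give two ways to compress this ensemble into one small relative model. One sparsifies attention. The other shows that the averaged position vectors can be absorbed into boundedly many relative biases.

Section 2 defines the model. Section 3 proves the obstructions, and Section 4 states the converses, which are proved in the appendices. Section 5 applies the results to the synthetic tasks of [1]. Sections 6 and 7 discuss earlier work and limitations.

## 2 Preliminary

Fix a finite alphabet $\Sigma$ with at least two letters, and let $n\ge2$. We consider maps $f:\Sigma^n\times[n]\to\mathbb R$; vector outputs can be treated coordinatewise. We write $\mathbb E_i$ for the average over $[n]$, $t=t_i=i/n$, and $\mathbf 1_a(x,i)=\mathbf 1[x_i=a]$. Errors are worst-case over inputs and averaged over positions:
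$$\|f\|_n=\max_x\mathbb E_i|f(x,i)|.$$

**Transformers with positional encoding.** The initial state is $h_i=\mathrm{emb}(x_i)+e_i$. A head has queries $q_i$, keys $\kappa_j$ and values $v_j$, which are affine in the states. Its output is
$$\frac{\sum_j p_{j-i}\,\alpha_{ij}\,C_{j-i}\,v_j}{\sum_j p_{j-i}\,\alpha_{ij}},\qquad \alpha_{ij}=\exp\langle q_i,M_{j-i}\kappa_j\rangle,\qquad p_k=e^{b_k}.$$
The biases $b_k\in[-\infty,\infty)$, matrices $M_k$ and scalars $C_k$ are tables indexed by $|k|<n$. A block adds the outputs of its heads to the state, and then adds the output of a one-hidden-layer ReLU network. A Transformer of depth $L$ has $L$ blocks and an affine readout. As in the universality theorems of [1, 9], normalization is omitted. A *decoder* has $p_k=0$ for $k>0$, while an *encoder* has no such restriction.

This unrestricted model has the following special cases.

- **APE:** $b=0$, $M=I$, $C=1$.
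- **URPE:** $e=0$.
- **RPE:** $e=0$, $C=1$.
- **T5** [4]: RPE with $M=I$. As in [1], the whole table $b$ is free.
- **Shaw** [3]: RPE with scores $\langle q_i,\kappa_j\rangle+\langle q_i',r_{j-i}\rangle+b_{j-i}$. Here the full query is $(q,q')$, the full key is $(\kappa,1)$, and $M_k=I\oplus r_k$. This form includes Transformer-XL [5].
- **DeBERTa** [6]: the Shaw form plus a term $\langle s_{j-i},\kappa_j\rangle$.
- **RoPE** [7]: RPE with $b=0$ and $M_k$ a direct sum of rotations by angles $\theta_rk$. The frequencies $\theta_r$ are free parameters.

**Size.** A Transformer has *size* $K\ge2$ if the following hold.

- **(S1)** All dimensions, the number of heads per block, and the absolute values of all parameters other than the $b_k$ are at most $K$.
- **(S2)** In each head, $\max\|q_i\|\cdot\max\|M_k\|\cdot\max\|\kappa_j\|\le\log K$, with maxima over all inputs and indices.
- **(S3)** In each head, $\sum_{j\in[n]}p_{j-i}\ge\frac{\min(i,n+1-i)}{Kn}\sum_kp_k>0$ for all $i$.

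The lengths of the position tables are not charged. Condition (S3) says that interior positions see a reasonable share of the bias table. It holds with $K=2$ when $p$ is non-increasing away from $0$ on each side, as for ALiBi [8], sliding windows and causal masks. The biases are *bounded* if $|b_k|\le\log K$, in which case (S3) holds with $2K^2$ in place of $K$.

**Measuring the use of position.** Let $(S^sx)_j=x_{j+s}$, with indices modulo $n$. Define
$$\omega_f(\delta)=\max_{|s|\le\delta n}\max_x\mathbb E_i\,|f(S^sx,i-s)-f(x,i)|,$$
$$\beta_f(\pi)=\min_{\varphi:\Sigma\to\mathbb R}\mathbb E_{x\sim\pi^n}\mathbb E_i\,|f(x,i)-\varphi(x_i)|.$$
Let $\beta_f^{\rm const}$ be the maximum of $\beta_f(\pi)$ over point masses $\pi$, and let $\beta_f^{\rm rand}$ be its supremum over all distributions on $\Sigma$. These quantities are subadditive in $f$, with $\omega_f\le2\|f\|_n$ and $\beta_f\le\|f\|_n$.

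Throughout, $c$ denotes a constant that depends only on $L$ and $|\Sigma|$ and may change between occurrences.

## 3 Small Transformers with RPE Face Three Obstructions

**Theorem 1.** *Let $g$ be a Transformer of depth $L$ and size $K$.*

*(a) If $g$ uses URPE, then $\omega_g(\delta)\le K^c\delta^{1/c}$ for all $\delta\in(0,1)$.*

*(b) If $g$ uses RPE, then $\beta^{\rm const}_g=0$.*

*(c) If $g$ is a T5 or Shaw encoder with bounded biases, then $\beta^{\rm rand}_g\le K^c/\sqrt n$.*

Part (b) is the observation of [1]. For part (a), and for later use, we need a perturbation estimate.

In each head, set $w=p/\sum_kp_k$ and clip the exponent of $\alpha$ to $[-\log K,\log K]$. By (S2), this does not change $g$. The head outputs $N_i/D_i$, where
$$(N_i,D_i)=\sum_jw_{j-i}\Psi(h_i,h_j,j-i),\qquad \Psi(h,h',k)=\alpha(h,h',k)\,\big(C_kv(h'),\,1\big).$$
A *perturbed run* starts from states $\tilde h_i$ of norm at most $K^c$ and uses the pair $\sum_j\tilde w_{ij}\Psi(\tilde h_i,\tilde h_j,k_{ij})$ instead. Here each head has its own offsets $k_{ij}$ and its own nonnegative matrix $\tilde w$, with row and column sums at most $1$. We set $0/0=0$.

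**Lemma 2.** *Suppose that the initial states of the two runs differ by at most $\eta$ on average. Suppose also that in every head the true states satisfy*
$$\mathbb E_i\Big\|\sum_jw_{j-i}\Psi(h_i,h_j,j-i)-\sum_j\tilde w_{ij}\Psi(h_i,h_j,k_{ij})\Big\|\le\eta.\tag{1}$$
*Then the outputs differ by at most $K^c\eta^{1/c}$ on average.*

*Proof.* Each head output is zero or a convex combination of vectors $C_kv_j$. So all states in both runs have norm at most $K^c$, and $\Psi$ is $K^c$-Lipschitz on this range. We may assume $\eta\le1$.

Let $\rho\in[\eta,K^c]$ bound the mean distance between the states entering a block. By (1) and the bounds on row and column sums, the pairs $(N_i,D_i)$ and $(\tilde N_i,\tilde D_i)$ differ by at most $K^c\rho$ on average. The perturbed head output $\tilde o_i$ satisfies $\tilde N_i=\tilde o_i\tilde D_i$, so
$$\frac{N_i}{D_i}-\tilde o_i=\frac{N_i-\tilde N_i+\tilde o_i(\tilde D_i-D_i)}{D_i}.$$
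For any $\gamma>0$, condition (S3) gives $D_i\ge\gamma/K^2$ outside at most $2\gamma n$ positions. The mean error of the head is therefore at most $K^c(\gamma+\rho/\gamma)$. With $\gamma=\sqrt\rho$, the mean distance after the block is at most $K^c\sqrt\rho$. Iterate over the $L$ blocks. ∎

In particular, if $x$ and $x'$ differ in at most $\eta n$ positions, then
$$\mathbb E_i|g(x,i)-g(x',i)|\le K^c\eta^{1/c}.\tag{2}$$

*Proof of Theorem 1.* (a) Run $g$ on $S^sx$ and relabel position $i-s$ as $i$. Since $e=0$, this is a perturbed run with the same initial states as the run on $x$. The weight and offset of a pair $(i,j)$ are unchanged unless $i$ or $j$ is among the $|s|$ positions that wrap around. In either run, these pairs have total weight at most $2|s|$. Thus (1) holds with $\eta=K^c\delta$.

(b) If all states are equal and $C=1$, then every head outputs the same vector at every position. The states therefore remain equal.

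(c) Clip the two inner products in the score separately to $[-\log K,\log K]$, which again does not change $g$. All attention weights now lie in $[K^{-c}/n,K^c/n]$. Hence each block is $K^c$-Lipschitz in mean distance on states of norm at most $K^c$.

By induction, it suffices to consider a head whose input states depend only on $x_i$, and to show that its output is within $K^c/\sqrt n$ in expectation of a function of $x_i$. Condition on $x_i=a$. The score is a function of $x_j$ plus a function of $j$, so the output has the form
$$\frac{\sum_j\lambda_j\psi(x_j)v(x_j)}{\sum_j\lambda_j\psi(x_j)}.$$
Here $\lambda$ is a deterministic probability vector with entries at most $K^c/n$. The function $\psi:\Sigma\to[1/K,K]$ depends on $a$ but not on $i$. By independence, the two sums are within $K^c/\sqrt n$ in expectation of $\mathbb E_\pi[\psi v]$ and $\mathbb E_\pi[\psi]$. The ratio of these two quantities depends only on $a$. ∎

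**Discussions.** Obstructions (a) and (c) become vacuous when $K$ is a large power of $n$, so a fixed-length universality theorem cannot detect them. Part (a) needs some condition like (S3). Without it, the bias $b_k=\Lambda k$ with large $\Lambda$ makes every position attend to the last one. The entry $C_{n-i}$ then acts as an arbitrary absolute encoding.

## 4 Making Absolute Positions Unnecessary

We now show that there are no further obstructions. Sections 4.1 and 4.2 apply to both encoders and decoders, and decoders are converted into decoders.

### 4.1 An Efficient Conversion

**Theorem 3.** *Let $g$ be any Transformer of depth $L$ and size $K$, and let $\varepsilon,\delta\in(0,1/2)$. There are a URPE Transformer $g'$ and a T5 Transformer $g''$, each of depth at most $c$ and size $\big(K\log n/(\varepsilon\delta)\big)^c$, such that*
$$\|g-g'\|_n\le3\,\omega_g(\delta)+\varepsilon,\qquad \|g-g''\|_n\le3\,\omega_g(\delta)+\beta_g^{\rm const}+\varepsilon.$$

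The proof is in Appendix A. Together with Theorem 1, it says that the cost of removing absolute positions is governed, up to polynomial factors, by the scale $\delta$ at which the function becomes shift-stable.

Call a sequence $(f_n)$ *cheap* for a scheme if, for every $\varepsilon>0$, that scheme approximates $f_n$ within $\varepsilon$ for all large $n$, at constant depth and size $n^{o(1)}$.

**Corollary 4.** *A sequence $(f_n)$ is cheap for URPE if and only if it is cheap for the unrestricted model and $\omega_{f_n}(n^{-a})\to0$ for every $a>0$. It is cheap for T5, or equivalently for RPE, if and only if also $\beta^{\rm const}_{f_n}\to0$.*

*Proof.* Necessity follows from Theorem 1 and subadditivity. Conversely, a diagonal argument gives $\delta_n=n^{-o(1)}$ with $\omega_{f_n}(\delta_n)\to0$. Apply Theorem 3 to the approximating networks with $\delta=\delta_n$. ∎

### 4.2 A Necessary and Sufficient Condition at Bounded Size

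The factor $\log n$ and the extra depth can both be removed. Consider uniformly bounded families $f=(f_n)$, with the seminorm $\|f\|=\limsup_n\|f_n\|_n$. For a scheme $\mathsf X$, let $\mathsf X_L$ be the closure of the families computed at depth $L$ with size bounded independently of $n$. The weights may depend on $n$, and the size may depend on the accuracy. We write $\mathsf{ALL}$ for the unrestricted model.

We use three conditions.

- **Shift-stable:** $\lim_{\delta\to0}\limsup_n\omega_{f_n}(\delta)=0$.
- **Blind on constant inputs:** $\beta^{\rm const}_{f_n}\to0$.
- **Blind on random inputs:** $\beta^{\rm rand}_{f_n}\to0$.

**Theorem 5.** *For every $L\ge1$,*
$$\mathsf{URPE}_L=\{f\in\mathsf{ALL}_L: f\text{ is shift-stable}\},$$
$$\mathsf{T5}_L=\mathsf{RPE}_L=\{f\in\mathsf{ALL}_L: f\text{ is shift-stable and blind on constant inputs}\}.$$

The proof is in Appendix B. We expand the network into sums over trees of offsets. After averaging over shifts, all absolute information is contained in one correlation tensor per tree. This tensor is close to a step function with a number of steps independent of $n$, and each step can be absorbed into the biases of the heads.

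### 4.3 Comparing Relative Positional Encodings

Theorem 5 allows a bias to favor one offset by a margin of $\log n$ or more. A bounded table cannot do this, and under that restriction the standard RPEs separate. Let $\mathsf X^b$ be the closure of the families computed by encoders of scheme $\mathsf X$ with bounded biases, and with size and depth bounded independently of $n$.

**Theorem 6.** *We have*
$$\mathsf{URPE}^b=\{f\in\mathsf{APE}^b: f\text{ is shift-stable}\},$$
$$\mathsf{RoPE}^b=\mathsf{DeBERTa}^b=\mathsf{RPE}^b=\{f\in\mathsf{URPE}^b: f\text{ is blind on constant inputs}\},$$
$$\mathsf{T5}^b=\mathsf{Shaw}^b=\{f\in\mathsf{URPE}^b: f\text{ is blind on random inputs}\}.$$
*Moreover, $\mathsf{T5}^b\subsetneq\mathsf{RoPE}^b\subsetneq\mathsf{URPE}^b\subsetneq\mathsf{APE}^b=\mathsf{ALL}^b$.*

The proof is in Appendix C. The two lowest levels differ in whether the offset interacts with the *key*. Such an interaction tilts the attended token distribution by an amount that depends on which offsets are available. The available offsets reveal the position.

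## 5 Synthetic Tasks Revisited

Luo et al. test Position Identification and Even Token Prediction on random sequences. We take uniformly random tokens and fixed depth. The conclusions below are asymptotic and do not predict accuracies at a particular length.

**Why does T5 fail on random inputs?** Consider the coarse position $f(x,i)=i/n$. It has $\beta_f(\pi)=1/4-o(1)$ for every $\pi$. By Theorem 1(c), a T5, Shaw or Transformer-XL encoder with bounded biases has expected error at least $1/4-K^c/\sqrt n-o(1)$. At size $n^{o(1)}$, it does asymptotically no better than the constant prediction $1/2$.

**Is URPE needed to repair this?** It is not. Let $\mu_a$ be the frequency of a letter $a$, and consider $4\mu_a(1-\mu_a)t$. This function lies in $\mathsf{RoPE}^b=\mathsf{DeBERTa}^b$ by Theorem 6. On uniformly random inputs it converges to a fixed positive multiple of $t$. These encodings therefore recover the coarse position to any fixed accuracy, at a size independent of $n$.

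**Does URPE solve the exact tasks at a fixed size?** It does not. The parity $(-1)^i$ of the position changes under a shift by one. The same shift turns the even-token target $\mathbf 1[i\le n/2,\ x_{2i}=a]$ into a function of $x_{2i-1}$. In both cases, a constant fraction of the outputs changes in expectation. Shifts preserve the input distribution, so Theorem 1(a) with $\delta=1/n$ shows that URPE needs size $n^{\Omega(1)}$ to reach a sufficiently small constant error.

## 6 Related Work

**Expressive power of positional encodings.** The fixed-length theory is due to Yun et al. [9] and Luo et al. [1]. Furuya, de Hoop and Peyré [10] prove universality uniformly in length for inputs with a common modulus of continuity, when $i/n$ is supplied to the model. They also show that constant inputs prevent score-only encodings from recovering $i/n$. Our inputs are arbitrary strings.

Huang et al. [11] convert APE models into limit models with periodic and local positional structure. They assume translation invariance of the internal parameter products, and note that this is stronger than invariance of the input-output map. We assume only an approximate form of the latter, in a different regime of logits. Black et al. [14] compare APE and RPE by their ability to distinguish graphs. Jerad et al. [15] show that periodic rotary and periodic sinusoidal encodings define the same logical class.

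Recovering position from causal averages goes back to work on models without positional encoding [16, 17], and Lemma 8 uses that idea. Sensitivity bounds of the type (2) go back to Hahn [23].

**Symmetry in neural networks.** Group averaging is a standard route to equivariant approximation [13]. The closest analogue of our conversion is due to Petersen and Voigtlaender [12], who turn a fully connected network for one output coordinate into a convolutional network. Their construction uses one channel per neuron, which for a Transformer would mean order $n$ channels. We borrow their idea of moving each query to a reference position.

Our sparsification follows Alon and Roichman [18], combined with a polynomial expansion of the attention kernel as in [21]. Lemma 10 is in the spirit of weak regularity [20]. Fourier representations of RPE have previously been used to speed up attention [22].

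## 7 Conclusion

We have characterized what is lost when absolute positions are replaced by relative ones. URPE loses exactly the functions that are not shift-stable. Right stochastic attention also loses those that distinguish positions on constant inputs. Bounded T5 and Shaw biases also lose those that distinguish positions on random inputs.

The results concern finite alphabets and error averaged over positions. They allow weights and tables to depend on $n$, and they make no claim about training or extrapolation. The overhead in Theorems 5 and 6 is independent of $n$ but very large. We do not know whether it can be made polynomial without the factor $\log n$ of Theorem 3.

## A Proof of Theorem 3

### A.1 Averaging over shifts and recovering position

For $J\le n$, a *$J$-partition* divides $[n]$ into $J$ intervals of length $\lfloor n/J\rfloor$ or $\lceil n/J\rceil$. Let $I(i)$ be the interval containing $i$.

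**Lemma 7.** *Let $A(i,u)\ge0$. If $\frac1n\sum_{i:\,i,i-s\in[n]}A(i,i-s)\le\eta$ for every $|s|<n/J$, then $\mathbb E_i\mathbb E_{u\in I(i)}A(i,u)\le3\eta$.*

*Proof.* Group the pairs by $s=i-u$. At most $2\lceil n/J\rceil-1\le3\lfloor n/J\rfloor$ values occur, and all have $|s|<n/J$. Each pair has weight at most $1/(n\lfloor n/J\rfloor)$. ∎

Position $j$ is *visible* from $i$ if the model is an encoder or if $j\le i$. Call $G(x,i)\ge0$ a *witness* if, for all $x$ and $i$, some letter occupies all but at most $2nG(x,i)$ of the positions visible from $i$. Let $\chi_\gamma$ equal $0$ below $\gamma$, equal $1$ above $2\gamma$, and be linear in between.

**Lemma 8.** *(a) There is a witness $G$ such that $G$ and $Gt$ are quadratic polynomials, with bounded coefficients, in the indicators $\mathbf 1_a$ and the outputs of at most four bounded-size T5 heads applied to them. For decoders these heads are causal.*

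*(b) Let $G$ be any witness, and let $g$ have depth $L$ and size $K$. There is $\varphi:\Sigma\to[-K^c,K^c]$ such that, for all $\gamma\in(0,1)$,*
$$\big\|(1-\chi_\gamma(G))\,(g-\varphi(x_i))\big\|_n\le\beta_g^{\rm const}+K^c\gamma^{1/c}.$$

*Proof.* (a) Let $\nu=\#\{j\le i:x_j\ne x_i\}$. Use two heads with zero queries and one-hot values, with tables
$$p_k=\mathbf 1[k\le0]\qquad\text{and}\qquad p_k=\mathbf 1[k=0]+\mathbf 1[k\le0]/n.$$
One minus coordinate $x_i$ of their outputs equals $\nu/i$ and $\nu/(n+i)$, respectively. Set
$$G^-=\frac\nu i-\frac\nu{n+i}\ge\frac\nu{2n},\qquad\text{so that}\qquad G^-t=\frac\nu{n+i}.$$
For decoders, take $G=G^-$. For encoders, the mirrored heads give $G^+$ and $G^+(1+1/n-t)$, and we take $G=G^-+G^+$.

(b) Let $\varphi(a)$ be a median of $g(a^n,\cdot)$. Fix $x$, and let $B=\{i:G(x,i)<2\gamma\}$, which we may assume is nonempty. Some letter $a$ occupies all but $4\gamma n$ of the positions visible from $\max B$.

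Let $x'$ agree with $x$ on those positions and equal $a$ elsewhere. Then $g(x,i)=g(x',i)$ for $i\in B$, and $x'$ differs from $a^n$ in at most $4\gamma n$ places. Also $x_i=a$ for all but $4\gamma n$ elements of $B$. The bound follows by applying (2) to $x'$ and $a^n$. ∎

### A.2 Sparsifying the heads

In the rest of this appendix, "poly" denotes a quantity bounded by $(K\log n/(\varepsilon\delta))^c$. It suffices to prove the theorem with $O(\varepsilon)$ in place of $\varepsilon$.

We use the following consequence of the matrix Bernstein inequality [19]. Take $m$ i.i.d. matrices of operator norm at most $1$, with at most $d$ rows and columns. For $\lambda\le1$, their mean is within $\lambda$ of its expectation in operator norm, except with probability at most $2de^{-m\lambda^2/4}$.

Fix a head. After rescaling, its true states satisfy $\|q_i\|\le1$, $\|M_k\|\le1$ and $\|\kappa_j\|\le\log K$. Let $U_k$ be the $n\times n$ matrix with entries $\mathbf 1[j-i=k]$. For $0\le r\le R$, consider the two families of contractions
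$$X_k=U_k\otimes M_k^{\otimes r}\qquad\text{and}\qquad X_k=(C_k/K)\,U_k\otimes M_k^{\otimes r}.$$
Their dimensions are at most $nK^R$. Draw $m=O(\lambda^{-2}(\log n+R\log K))$ offsets from $w$, and let $\tilde w$ be their empirical distribution. With positive probability, every one of these families satisfies
$$\Big\|\sum_k(\tilde w_k-w_k)X_k\Big\|\le\lambda.\tag{3}$$
Fix such a sample. It does not depend on the input.

Now expand
$$\alpha_{ij}=\sum_{r\ge0}\frac1{r!}\big\langle q_i^{\otimes r},M_{j-i}^{\otimes r}\kappa_j^{\otimes r}\big\rangle,$$
and let $v_j$ denote one coordinate of the value. Apply (3) to the vector $(v_j\kappa_j^{\otimes r})_j$ and use Cauchy–Schwarz. Term $r$ contributes at most $K\lambda\max|v_j|\,(\log K)^r/r!$ to the mean error of that coordinate of the numerator. The denominator is treated in the same way. For the tail we have $\sum_{r>R}(\log K)^r/r!\le2^{-R}K^2$.

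Thus (1) holds for every input with $\eta=K^c(\lambda+2^{-R})$. Choose $1/\lambda$ and $2^R$ to be large enough polynomials, and sparsify every head. Lemma 2 gives a perturbed network $\tilde g$, with poly offsets per head, such that $\|\tilde g-g\|_n\le\varepsilon$.

### A.3 Moving each query to a reference position

Let $\Omega$ be the set of sums of at most $L$ sampled offsets, restricted to $|k|<n$. Then $|\Omega|\le{\rm poly}$ and
$$\tilde g(x,u)=\Phi_u\big((x_{u+k})_{k\in\Omega}\big),$$
where $\Phi_u:\Sigma^\Omega\to[-K^c,K^c]$ reads only coordinates with $u+k\in[n]$. Define $y(x,i)\in\Sigma^\Omega$ by $y_k=x_{i+k}$ if $i+k\in[n]$, and $y_k=x_i$ otherwise.

Take a $J$-partition with $J=\min(n,J_0)$, where $J_0\ge1/\delta$ is a large enough polynomial. Call an interval *good* if the set $\{k\in\Omega:i+k\in[n]\}$ is the same for all its positions $i$. At most $|\Omega|$ intervals are bad, and none is bad if $J=n$. So the bad intervals cover a fraction at most $2|\Omega|/J_0$ of the positions. For $i$ and $u$ in the same good interval,
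$$\Phi_u(y(x,i))=\tilde g(S^{i-u}x,u).$$
Apply Lemma 7 to $A(i,u)=|\tilde g(S^{i-u}x,u)-g(x,i)|$, with $\eta=\varepsilon+\omega_g(\delta)$. For every $x$ we obtain
$$\mathbb E_i\big|\mathbb E_{u\in I(i)}\Phi_u(y(x,i))-g(x,i)\big|\le3\omega_g(\delta)+4\varepsilon.\tag{4}$$

For each interval $I$, sample positions $u\in I$ uniformly. Hoeffding's inequality and a union bound over the $|\Sigma|^{|\Omega|}$ arguments give an average $\Phi_I$ of poly many functions $\Phi_u$ that is uniformly within $\varepsilon$ of $\mathbb E_{u\in I}\Phi_u$.

### A.4 Finishing the proof of Theorem 3

All heads that we construct lie in the first block and have zero queries. The T5 head with $p=\mathbf 1_{\{0\}}+\mathbf 1_{\{k\}}$ returns the average of the one-hot vectors of $x_i$ and $y_k$. Hence $|\Omega|$ heads recover $y(x,i)$. For decoders, all offsets in $\Omega$ are nonpositive, so these heads are causal. The URPE head with value $1$ and
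$$p_k=\mathbf 1[k=0]+\mathbf 1[k\le0]/n,\qquad C_k=\mathbf 1[k=0]/p_0$$
returns $1/(1+t)$.

Choose a piecewise linear partition of unity $\lambda_I(t)$ whose transitions start at the last point of each interval and have width $\rho/J$, where $\rho=1/{\rm poly}$. Then $\lambda_I(t_i)=\mathbf 1[i\in I]$ outside at most $\rho n$ positions. Define
$$F(y,t)=\sum_I\lambda_I(t)\Phi_I(y),$$
$$F''=\chi_\gamma(G)\,F\Big(y,\frac{Gt}{\max(G,\gamma)}\Big)+(1-\chi_\gamma(G))\,\varphi(x_i),$$
with $G$ and $\varphi$ from Lemma 8 and $\gamma=1/{\rm poly}$. By (4), $F$ is within $3\omega_g(\delta)+O(\varepsilon)$ of $g$. In $F''$, the second argument of $F$ equals $t$ whenever $\chi_\gamma(G)>0$. By Lemma 8(b), $F''$ is therefore within $3\omega_g(\delta)+\beta_g^{\rm const}+O(\varepsilon)$ of $g$. It uses only T5 heads.

It remains to compute these expressions from the head outputs. Each $\Phi_u$ is a circuit of poly size and depth $O(L)$, in which the absolute encodings appear as constants. Its gates are affine maps, ReLUs, products, exponentials on $[-\log K,\log K]$, and reciprocals on $[1/(mK),K]$. Which sparse denominators vanish is determined by $u$, so those gates can be omitted.

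Write products as differences of squares. Then every nonlinear gate in $F$ and $F''$ is a univariate function whose domain, range and Lipschitz constant are polynomially bounded. Piecewise linear interpolation realizes each gate to accuracy $1/{\rm poly}$ with one ReLU layer of poly width and weights. The depth is constant, so errors grow by at most a poly factor. The feed-forward layers compute these gates in fresh residual coordinates. This gives $g'$ and $g''$. ∎

## B Proof of Theorem 5

Necessity follows from Theorem 1 and subadditivity. In this appendix and the next, all objects are families indexed by $n$. "Bounded" and "finitely many" are meant uniformly in $n$.

### B.1 Filter polynomials

A *filter* is a table $w$ with bounded $\|w\|_1$, supported on $k\le0$ in the decoder case. It is *flat* if $n\|w\|_\infty$ is bounded. Put
$$T_wF(x,i)=\sum_{j\in[n]}w_{j-i}F(x,j),\qquad\text{so that}\qquad\|T_wF\|_n\le\|w\|_1\|F\|_n.$$
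Let $\mathcal P_0^{\rm rel}$ consist of the bounded families $\varphi_n(x_i)$, and $\mathcal P_0^{\rm abs}$ of the bounded families $\varphi_n(x_i,i)$. In either case, let $\mathcal P_\ell$ be the algebra generated by $\mathcal P_{\ell-1}$ and its images under filters.

The closures $\overline{\mathcal P}_\ell$ are also algebras, since the two factors of a product can be approximated one after the other. By the Weierstrass theorem, they are closed under continuous functions of finitely many members.

The network classes $\mathsf X_\ell$ have the same closure property. We may take the continuous function to be bounded and uniformly continuous. Run the approximating networks in parallel, and let the last feed-forward layer approximate the required composite on a compact set. At depth zero, use the embedding instead. In particular, approximants can be clipped to the range of their targets. The one-block estimate in Lemma 2 then shows that a bounded-size head of scheme $\mathsf X$, applied to members of $\mathsf X_{\ell-1}$, gives a member of $\mathsf X_\ell$.

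**Lemma 9.** *We have $\mathsf{ALL}_L\subseteq\overline{\mathcal P}{}^{\rm abs}_L$ and $\mathsf{URPE}_L=\overline{\mathcal P}{}^{\rm rel}_L$. For encoders, the same holds with bounded biases and flat filters.*

*Proof.* Both directions go by induction on depth. Bounded weights are members of $\mathcal P_0$, so feed-forward layers preserve $\overline{\mathcal P}_\ell$.

In a head, $\Psi$ is a continuous function of $(q_i,\kappa_j,v_j,M_{j-i},C_{j-i})$ on a fixed compact set. Approximate it uniformly by a polynomial. Each monomial contributes a term $F\cdot T_{w'}F'$, where $F,F'\in\overline{\mathcal P}_{\ell-1}$ and $w'$ is $w$ times a bounded table. Hence $N,D\in\overline{\mathcal P}_\ell$.

The family $N/\max(D,\gamma/K^2)$ is bounded independently of $\gamma$ and equals $N/D$ outside $2\gamma n$ positions. Letting $\gamma\to0$ gives $N/D\in\overline{\mathcal P}_\ell$. If the biases are bounded, then $w$ and all the $w'$ are flat.

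Conversely, given a filter $w$, let $p=\mathbf 1_{\{0\}}+|w|$ and $Z_i=\sum_jp_{j-i}\in[1,1+\|w\|_1]$. The URPE head with $C=w/p$ and value $F$ outputs $T_wF/Z_i$. The head with $C=\mathbf 1_{\{0\}}/p_0$ and value $1$ outputs $1/Z_i$. Their ratio is $T_wF$. For a flat filter, use $b=0$ and $C=nw$ instead. ∎

### B.2 Decoupling the offsets

Consider a rooted tree with $m$ edges. Each non-root vertex $v$ carries an offset $k_v$. Let $\sigma_v$ be the sum of the offsets on the path from the root to $v$.

**Lemma 10.** *Let the $k_v$ be independent random integers, and let $e_v:\mathbb Z\to[-1,1]$ be supported in $[n]$. Put*
$$W(k)=\frac1n\sum_{u\in\mathbb Z}\prod_ve_v(u+\sigma_v).$$
*For every $\eta\in(0,1)$, there are partitions of $\mathbb Z$, one per offset and each with at most $(3/\eta)^{\eta^{-4}}$ cells, with the following property. The conditional expectation $W'$ of $W$ given the cells of all offsets satisfies $\|W-W'\|_{L^2}\le3m\eta$.*

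*Proof.* Fix a non-root vertex $v$ and cut the edge above it. Use the position of its parent as the summation variable. This gives
$$W=\langle A,U_{k_v}B\rangle,$$
with the normalized inner product on $\mathbb R^n$ and the shifts $U_k$ from Appendix A.2. The vector $B$ collects the factors in the subtree of $v$, and $A$ collects the others. Both are supported in $[n]$ and have norm at most $1$. The variables $A$, $B$ and $k_v$ depend on disjoint sets of offsets, so they are independent.

The operator $\mathbb E[A\otimes A]$ has trace at most $1$. Let $P$ project onto its eigenspaces with eigenvalue at least $\eta^2$. Then $P$ has rank at most $\eta^{-2}$. Moreover, $\mathbb E\langle(I-P)A,z\rangle^2\le\eta^2$ for every $z$ in the unit ball that is independent of $A$. Define $Q$ from $B$ in the same way. Applying this bound twice gives
$$\|W-\langle A,PU_{k_v}QB\rangle\|_{L^2}\le2\eta.$$

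The operators $PU_kQ$ lie in the unit ball of a normed space of dimension at most $\eta^{-4}$. This ball has an $\eta$-net with at most $(3/\eta)^{\eta^{-4}}$ points. Partition the integers $k$ according to a nearest net point. Then $W$ is within $3\eta$ of a function that depends on $k_v$ only through its cell.

Let $E_v$ average $k_v$ within its cell. It is the orthogonal projection onto such functions, so $\|W-E_vW\|_{L^2}\le3\eta$. By independence, $W'=\prod_vE_vW$. Each $E_v$ is a contraction, so telescoping completes the proof. ∎

### B.3 Removing the absolute positions

**Lemma 11.** *Let $L\ge1$. Every shift-stable $f\in\overline{\mathcal P}{}^{\rm abs}_L$ lies in $\overline{\mathcal P}{}^{\rm rel}_L$. The same holds for flat filters, and for the closures of the unions over all $L$.*

*Proof.* Choose $P\in\mathcal P_L^{\rm abs}$ with $\|f-P\|<\varepsilon$. Then $P$ is a finite linear combination of *tree monomials*
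$$Q(x,i)=\sum_k\ \prod_{v\ne{\rm root}}w^v_{k_v}\ \prod_ve_v(i+\sigma_v)\,\varphi_v(x_{i+\sigma_v})$$
of height at most $L$. Here $\|w^v\|_1,|e_v|,|\varphi_v|\le1$, and both vertex factors vanish at positions outside $[n]$. Indeed, multiplying two monomials joins their roots, and applying a filter adds a new root.

Let $Q_u(x,i)$ be the same expression with $e_v(u+\sigma_v)$ in place of $e_v(i+\sigma_v)$. Define $P_u$ by linearity. For fixed $s$ and $k$, the summands of $Q_{i-s}(x,i)$ and $Q(S^sx,i-s)$ agree unless some vertex has $i-s+\sigma_v\in[n]$ but $i+\sigma_v\notin[n]$. Each vertex has this property for at most $|s|$ values of $i$. Thus $P_{i-s}(x,i)$ and $P(S^sx,i-s)$ differ in mean by at most $\Lambda|s|/n$, where $\Lambda$ depends only on $P$.

Take a $J$-partition and set $\bar P(x,i)=\mathbb E_{u\in I(i)}P_u(x,i)$. By Lemma 7,
$$\|\bar P-f\|\le3\Big(\Lambda/J+\varepsilon+\limsup_n\omega_{f_n}(1/J)\Big)\le4\varepsilon$$
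for a large enough constant $J$. It remains to show that $\bar P\in\overline{\mathcal P}{}^{\rm rel}_L$.

For an interval $I$,
$$\mathbb E_{u\in I}Q_u(x,i)=\frac n{|I|}\sum_kW(k)\prod_{v\ne{\rm root}}w^v_{k_v}\prod_v\varphi_v(x_{i+\sigma_v}),$$
where $W$ is as in Lemma 10, with the root function multiplied by $\mathbf 1_I$. Give $k_v$ a probability distribution that dominates $|w^v|$. Replacing $W$ by $W'$ then changes the expression by at most $2J\cdot3m\eta$, for every $x$ and $i$.

The function $W'$ is bounded by $1$ and is constant on each of finitely many products of cells. So the new expression is a finite sum of tree monomials with no position factors, in which each filter is restricted to one cell. It lies in $\mathcal P_L^{\rm rel}$. Restriction preserves both causality and flatness.

Finally, $t=T_w1$ for the flat causal filter $w_k=\mathbf 1[k\le0]/n$. Each $\mathbf 1_I$ is a limit in mean of polynomials in $t$. Multiply by $\mathbf 1_I$, sum over $I$, and let $\eta\to0$. ∎

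Lemmas 9 and 11 prove the first identity of Theorem 5.

### B.4 Finishing the proof of Theorem 5

**Lemma 12.** *Every $f\in\mathsf{URPE}_L$ is a limit of finite sums $\sum_rt^rQ_r$ with $Q_r\in\mathsf{T5}_L$.*

*Proof.* Let $\Delta_wF=T_wF-F\,T_w1$. For $w\ge0$, the T5 head with $p=\mathbf 1_{\{0\}}+\lambda w$ and value $F$ outputs
$$F+\frac{\lambda\,\Delta_wF}{1+\lambda T_w1}.$$
Subtract $F$, divide by $\lambda$, and let $\lambda\to0$. This shows that $\Delta_w$ maps $\mathsf{T5}_{\ell-1}$ into $\mathsf{T5}_\ell$. Signed filters follow by linearity.

The limits in the statement form an algebra. By Lemma 9 and induction on depth, it suffices to treat $T_w(t^rQ)$ with $Q\in\mathsf{T5}_{\ell-1}$. Since $t_j=t_i+(j-i)/n$,
$$T_w(t^rQ)=\sum_{s=0}^r\binom rs t^{r-s}\big(\Delta_{w^{(s)}}Q+Q\,T_{w^{(s)}}1\big),\qquad w^{(s)}_k=(k/n)^sw_k.$$
For any filter $w'$, the function $T_{w'}1$ has total variation at most $\|w'\|_1$ in $i$. It is therefore within $O(1/J)$ in mean of a bounded step function on a $J$-partition. Hence it is a limit of polynomials in $t$ whose coefficients are bounded families of constants. ∎

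Let $f\in\mathsf{URPE}_L$ be blind on constant inputs, and take $G$ from Lemma 8(a). Both $G$ and $Gt$ lie in $\mathsf{T5}_1$, and $\chi_\gamma(G)t^r$ is a continuous function of them. Lemma 12 gives $\chi_\gamma(G)f\in\mathsf{T5}_L$ for every $\gamma>0$.

Choose a bounded-size family $g$ with $\|f-g\|<\varepsilon$. Then $\limsup_n\beta_{g_n}^{\rm const}\le\varepsilon$. For small $\gamma$, Lemma 8(b) shows that
$$\chi_\gamma(G)f+(1-\chi_\gamma(G))\,\varphi(x_i)\tag{5}$$
is within $3\varepsilon$ of $f$. This family lies in $\mathsf{T5}_L$, and hence so does $f$. ∎

## C Proof of Theorem 6

Necessity of the three conditions again follows from Theorem 1.

Write $\mathsf e(z)=\exp(2\pi\sqrt{-1}\,z)$, and treat complex features as pairs of real ones. Let $\mathsf mF=\mathbb E_jF(x,j)$ and $\mu_a=\mathsf m\mathbf 1_a$. For a bounded table $\tau$, let
$$\mathrm{Cov}_\tau F=T_{\tau/n}(F-\mathsf mF).$$
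Let $\mathcal Q$ be the smallest algebra that contains $\mathcal P_0^{\rm rel}$ and is closed under $\mathsf m$ and all $\mathrm{Cov}_\tau$.

### C.1 APE and URPE

Suppose $|\tau_k|\le1$. Extend $\tau$ by zero to $\mathbb Z/2n\mathbb Z$, and keep its normalized Fourier coefficients of modulus at least $\eta$. By Parseval's identity, this gives
$$\tau'_k=\sum_{\xi\in\Xi}\hat\tau(\xi)\,\mathsf e(\xi k/2n),\qquad|\Xi|\le\eta^{-2},\qquad\|T_{(\tau-\tau')/n}\|_{\rm op}\le2\eta.\tag{6}$$
The last bound holds because the operator is a submatrix of a circulant whose eigenvalues have modulus at most $2\eta$.

An APE model computes $T_{\tau'/n}F$ from uniform averages and the position features $\mathsf e(\xi i/2n)$. So $\mathsf{APE}^b$ is closed under flat filters. By Lemma 9, both $\mathsf{APE}^b$ and $\mathsf{ALL}^b$ equal the closure of the absolute polynomials with flat filters. Lemmas 9 and 11 now give the description of $\mathsf{URPE}^b$.

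### C.2 RoPE and DeBERTa

A head with score $\lambda\tau_{j-i}H_j$ and value $F_j$ outputs
$$\mathsf mF+\lambda\,\mathrm{cov}_j(\tau_{j-i}H_j,F_j)+O(\lambda^2),\tag{7}$$
where the covariance is over uniform $j$. T5 allows this head for $H=1$ and any bounded $\tau$. DeBERTa allows any $H$ and $\tau$. RoPE allows any $H$ when $\tau$ is a sinusoid. By (6) and (7), all three classes contain $\mathcal Q$.

Since $T_{\tau/n}Q=\mathrm{Cov}_\tau Q+(\mathsf mQ)\,T_{\tau/n}1$, the induction in Lemma 12 also gives:
$$\text{every }f\in\mathsf{URPE}^b\text{ is a limit of sums }\textstyle\sum_rt^rQ_r\text{ with }Q_r\in\mathcal Q.\tag{8}$$

Take $H=\mathbf 1_a-\mu_a$ and $\tau_k=\sin(k/n)$. Then
$$\mathrm{cov}_j(\tau_{j-i}H_j,H_j)-\mathrm{cov}_j(\tau_{j-i},H_j^2)=\mu_a(1-\mu_a)\,\mathbb E_j\tau_{j-i},$$
and $\mathbb E_j\tau_{j-i}=\cos t-\cos(1-t)+O(1/n)$. Sum over $a$, and put $G=\sum_a\mu_a(1-\mu_a)$. Both $\mathsf{RoPE}^b$ and $\mathsf{DeBERTa}^b$ contain $G$ and $G\cdot(\cos t-\cos(1-t))$.

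The function $\cos t-\cos(1-t)$ is strictly decreasing on $[0,1]$, so both classes contain $\chi_\gamma(G)t^r$. By (8), they contain $\chi_\gamma(G)f$ for every $f\in\mathsf{URPE}^b$. Since $G\ge1-\max_a\mu_a$, the function $G$ is a witness. The argument at (5) now shows that both classes contain every $f\in\mathsf{URPE}^b$ that is blind on constant inputs. Both are subclasses of $\mathsf{RPE}^b$, which proves the second identity.

### C.3 T5 and Shaw

Let $f\in\mathsf{URPE}^b$ be blind on random inputs. Choose $P=\sum_rt^rQ_r$ as in (8), with $\|f-P\|<\varepsilon$. We show that every input either looks random to $P$ or has a Fourier coefficient from which T5 can recover position.

**Step 1: the value on random inputs.** For each $Q\in\mathcal Q$, there are a finite set $\mathcal T$ of bounded tables and a polynomial $\psi(a,\mu)$ in $\mu$, with bounded degree and coefficients, such that
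$$\mathbb E_i|Q(x,i)-\psi(x_i,\mu)|=O(\rho(x)),\qquad\rho(x)=\sum_{\tau\in\mathcal T}\sum_a\mathbb E_i|\mathrm{Cov}_\tau\mathbf 1_a(x,i)|.$$
This holds exactly on $\mathcal P_0^{\rm rel}$ and is preserved by sums and products. It is preserved by $\mathsf m$, which sends $\psi$ to $\sum_a\mu_a\psi(a,\mu)$. It is also preserved by $\mathrm{Cov}_\tau$, which sends $\psi$ to $\sum_a\psi(a,\mu)\mathrm{Cov}_\tau\mathbf 1_a$. In that case we add $\tau$ to $\mathcal T$ and take the zero polynomial.

So $P$ is within $O(\rho(x))$ in mean of a function $\psi(x_i,\mu,t)$ that is polynomial in $(\mu,t)$. Put
$$\bar\psi(a,\mu)=\mathbb E_i\psi(a,\mu,t_i),\qquad R(a,\mu,t)=|\psi(a,\mu,t)-\bar\psi(a,\mu)|.$$
For $x\sim\pi^n$, both $\rho(x)$ and $\|\mu-\pi\|$ have expectation $O(n^{-1/2})$. Blindness therefore gives a function $\varphi$ with $\sum_a\pi_a\mathbb E_i|\psi(a,\pi,t_i)-\varphi(a)|\le\varepsilon+o(1)$. Consequently, uniformly in $\pi$,
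$$\sum_a\pi_a\,\mathbb E_iR(a,\pi,t_i)\le2\varepsilon+o(1).\tag{9}$$

**Step 2: inputs with small Fourier coefficients.** Apply (6), after scaling, to each table in $\mathcal T$. Let $\Gamma$ consist of the nonzero residues modulo $n$ within distance $B$ of $0$ or of some $\lfloor\xi/2\rfloor$, where $\xi$ is a retained frequency. Define
$$G(x)=\sum_{\zeta\in\Gamma}\sum_a\big|\mathbb E_j\mathbf 1_a(x,j)\,\mathsf e(-\zeta j/n)\big|^2.$$

Let $\Theta$ be a bounded Lipschitz function on $[0,1]$. By summation by parts, the Fourier coefficients of $j\mapsto\Theta(t_j)$ are $O(1/|\zeta|)$ for $0<|\zeta|\le n/2$. Let $\zeta_0$ be $0$ or one of the $\lfloor\xi/2\rfloor$. Parseval's identity and Cauchy–Schwarz give
$$\big|\mathbb E_j(\mathbf 1_a-\mu_a)\,\Theta(t_j)\,\mathsf e(\zeta_0j/n)\big|=O\big(\sqrt G+B^{-1/2}\big).\tag{10}$$

First use (10) with $\Theta=1$ or $\Theta(t)=\mathsf e(t/2)$, according to the parity of $\xi$. Together with (6), this gives
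$$\rho(x)=O\big(\eta+\eta^{-2}(\sqrt G+B^{-1/2})\big).$$
Next use (10) with $\zeta_0=0$ and $\Theta=R(a,\mu,\cdot)$, and use (9) with $\pi=\mu$. This gives
$$\mathbb E_iR(x_i,\mu,t_i)\le2\varepsilon+o(1)+O\big(\sqrt G+B^{-1/2}\big).$$
Choose $\eta$ small, and then $B$ large and $\gamma$ small. Every input with $G(x)<2\gamma$ now satisfies
$$\mathbb E_i|f(x,i)-\bar\psi(x_i,\mu)|\le5\varepsilon+o(1).\tag{11}$$

**Step 3: inputs with a large Fourier coefficient.** For $\zeta\in\Gamma$, let $\tau_k=\mathsf e(-\zeta k/n)$ and $\tau^*_k=(k/n)\tau_k$. Since $\zeta\ne0$,
$$Z(i):=\mathrm{Cov}_\tau\mathbf 1_a(x,i)=\mathsf e(\zeta i/n)\,\mathbb E_j\mathbf 1_a(x,j)\,\mathsf e(-\zeta j/n),\qquad\mathsf mZ=0.$$
Therefore
$$\mathrm{Cov}_{\tau^*}Z(i)=Z(i)\,\mathbb E_j\frac{j-i}n=Z(i)\Big(\frac{n+1}{2n}-t\Big).$$
Multiply by $\overline{Z(i)}$ and sum over $\zeta$ and $a$. This shows that $G$ and $Gt$ lie in $\mathcal Q$. By (8), we get $\chi_\gamma(G)f\in\mathsf{T5}^b$.

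The family
$$\chi_\gamma(G)f+(1-\chi_\gamma(G))\,\bar\psi(x_i,\mu)$$
thus lies in $\mathsf{T5}^b$, and by (11) it is within $5\varepsilon$ of $f$. Since $\mathsf{T5}^b\subseteq\mathsf{Shaw}^b$, this proves the third identity.

### C.4 Finishing the proof of Theorem 6

It remains to show that the inclusions are strict.

- The function $(-1)^i$ lies in $\mathsf{APE}^b$ and is not shift-stable.
- The function $t$ lies in $\mathsf{URPE}^b$ and has $\beta^{\rm const}\to1/4$.
- The function $\mu_a(1-\mu_a)t$ lies in $\mathsf{URPE}^b$ and vanishes on constant inputs, so it lies in $\mathsf{RoPE}^b$. For $\pi_a=1/2$ it has $\beta(\pi)\to1/16$, so it does not lie in $\mathsf{T5}^b$. ∎
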